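# Online Autoregressive Prediction of Unbounded Order with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of a time series with missing data, against the recursive autoregressive predictors of Anava, Hazan and Zeevi. These predictors replace each missing observation by their own forecast. With complete data, an $\ell_1$ constraint on the coefficients lets a learner compete with all orders at once. We ask whether this survives missing data, and show that it does. If $F$ out of $T$ observations are revealed, in an arbitrary pattern, regret $O(\sqrt{F\log T}+\log^4T)$ is attainable under the squared loss against the whole $\ell_1$ unit ball. This is the complete-data rate, and it is optimal whenever $F\ge T^{\Omega(1)}$. For every radius above one, the regret can be linear in $F$. Our algorithm is not efficient, and we show that this is unavoidable if noisy sparse parities are hard to learn.

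## 1. Introduction

An autoregressive (AR) predictor forecasts the next value of a time series by a linear combination of earlier values. Its order often has to be large, since seasonal effects may sit at long and unknown lags. With complete data this is cheap. Exponentiated gradient competes with all coefficient vectors in the $\ell_1$ unit ball, of any order, with regret $O(\sqrt{T\log T})$ (Kivinen & Warmuth, 1997).

For incomplete data, Anava et al. (2015) proposed competing with AR predictors that fill the gaps with their own forecasts. For order $p$, they assume that every window of $d$ time points contains $p$ consecutive observations. Their regret bound for the squared loss is of order $2^d\sqrt F$, where $F$ is the number of revealed points. It is therefore at least exponential in the order.

We ask *whether the order remains essentially free when data are missing.* There is good reason for doubt. A recursive forecast is a polynomial in the coefficients, whose degree grows with the gaps, so the loss is not convex. Moreover, tiny coefficients matter. After a gap much longer than $1/\delta$, the predictor $(1,0)$ repeats the last observation, while $(1-\delta,-\delta)$ predicts almost zero. This defeats the usual approximation of a coefficient vector by a random sample of its lags.

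### 1.1. Informal Statement of Our Results

Let $\mathcal R_T$ be the regret under the squared loss against all recursive predictors with $\|\alpha\|_1\le1$. We restrict neither the order nor the pattern of missing data.

**Theorem 3.1.** *There is an online algorithm such that, for every $T\ge2$, every signal in $[-1,1]$ and every set of $F$ revealed time points,*
$$\mathcal R_T=O\big(\sqrt{F\log T}+\log^4T\big).$$

Under the window assumption we have $T\le d(F+1)$, so the dependence on $d$ is polylogarithmic. Section 4 shows three limits on improving the theorem.

* **The rate.** Regret $\Omega(\sqrt{F\log F})$ is unavoidable. The minimax regret is thus $\Theta(\sqrt{F\log T})$ for $F\ge T^{c}$, for each fixed $c>0$.
* **The radius.** Against the ball of radius $1+\delta$, the regret can be $\Omega(F)$ already with $T=O_\delta(F\log F)$. Complete data have no such threshold.
* **The running time.** Under the sparse parity assumption, no polynomial-time algorithm has regret $O(T^{1-c})$.

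We also show that every predictor in the ball has an $\epsilon$-approximation with $O(\epsilon^{-2}\log T)$ lags that works for all signals and all missing patterns simultaneously. This gives regret $O(\sqrt F\log^2T)$ for any fixed convex Lipschitz loss.

### 1.2. Related Work

The closest work is (Anava et al., 2015), which builds on (Anava et al., 2013) and on the non-proper learning technique of (Hazan et al., 2015). Its algorithm is efficient, and for a fixed order it handles the larger decision set $[-1,1]^p$. Its sharper corollary requires geometrically decaying coefficients. Chen et al. (2019) compare online AR methods for missing data experimentally. For the $\ell_1$ ball of order $p$, exponential weights on a grid gives regret $O(p\log T)$, which is vacuous for $p\ge F$. We know of no earlier bound for this ball that is polylogarithmic in both the order and the gap length.

Online regression on $\ell_1$ balls with complete data is well understood (Kivinen & Warmuth, 1997; Gerchinovitz & Yu, 2014). Approximating a point of such a ball by an unbiased random sample is Maurey's method (Pisier, 1981), and we use a weighted version of it. Han et al. (2013) give general tools for competing with history-dependent strategies.

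We also borrow from spectral graph theory. Recursive imputation turns out to be Gaussian elimination in a signed, directed Laplacian. The norm $\|\cdot\|_\alpha$ below is the Fourier form of the approximation notion of Cohen et al. (2017), whose behavior under elimination was studied by Cohen et al. (2018).

Spectral sparsifiers for undirected Cayley graphs were developed in (Khanna et al., 2024; Hsieh et al., 2026; Basu et al., 2026a). Basu et al. (2026b) obtained the optimal size for abelian groups, by combining a symmetry argument with the volume method of Reis & Rothvoss (2026). Our Lemma 3.5 is their symmetry argument, and Lemma 3.3 adapts their scheme to complex-valued symbols. Aggregating sparse predictors does not by itself reach the optimal regret, because each lag costs another $\log T$ bits to describe. We avoid this cost by applying the symmetry a second time, with the roles of lags and frequencies exchanged.

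## 2. Preliminaries and Model

### 2.1. The Online Setting

At time $t$ the learner predicts $\tilde X_t$. The adversary then either reveals $X_t$, in which case the learner pays $(X_t-\tilde X_t)^2$, or reveals nothing, in which case there is no loss. Let $R\subseteq[T]=\{1,\dots,T\}$ be the set of revealed times. Put $M=[T]\setminus R$ and $F=|R|$.

### 2.2. Problem Definition

A coefficient sequence $\alpha$ defines forecasts and a *completed series* $Y$ by
$$\tilde X_t(\alpha)=\sum_{k=1}^{t-1}\alpha_kY_{t-k},\qquad Y_t=\begin{cases}X_t,&t\in R,\\ \tilde X_t(\alpha),&t\in M.\end{cases}\tag{1}$$
This is the predictor $\tilde X^{\rm REC}_t(\alpha)$ of (Anava et al., 2015), with the signal set to zero before time 1. Lags beyond $T$ play no role, so we take $\mathcal K=\{\alpha\in\mathbb R^T:\|\alpha\|_1\le1\}$. Write
$$\mathcal L(\alpha)=\sum_{t\in R}\big(X_t-\tilde X_t(\alpha)\big)^2,\qquad \mathcal R_T=\sum_{t\in R}(X_t-\tilde X_t)^2-\min_{\alpha\in\mathcal K}\mathcal L(\alpha).$$

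### 2.3. Our Assumptions

We assume only that $X_t\in[-1,1]$. Induction on $t$ then gives, for $\alpha,\beta\in\mathcal K$,
$$|\tilde X_t(\alpha)|\le1,\qquad|\tilde X_t(\alpha)-\tilde X_t(\beta)|\le t\|\alpha-\beta\|_1.\tag{2}$$

Besides textbook facts, including the concentration inequalities in (Boucheron et al., 2013), we use three results.

**(A) Majorizing measures** (Talagrand, 2014). Let $(G_b)_{b\in B}$ be a finite centered Gaussian process, with distance $(\mathbb E(G_b-G_{b'})^2)^{1/2}$. There are sets $S_j\subseteq B$ with $|S_j|\le2^{2^j}$ such that, for a universal constant $C$ and every $b\in B$,
$$\sum_{j\ge0}2^{j/2}\operatorname{dist}(b,S_j)\le C\,\mathbb E\max_{b'}G_{b'}.$$

**(B) Symmetrization** (Milman & Pajor, 2000). If a convex body $K\subset\mathbb R^n$ has barycenter $b$, then $\operatorname{vol}((K-b)\cap(b-K))\ge2^{-n}\operatorname{vol}K$.

**(C) Partial coloring** (Reis & Rothvoss, 2026, Theorem 7). For every $c>0$ there is $s>0$ with the following property. If $Q\subseteq[-1,1]^m$ is a symmetric convex body of volume at least $c^m$, then some $x\in sQ\cap[-1,1]^m$ has at least $m/2$ coordinates in $\{-1,1\}$.

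## 3. Our Approach

We run exponential weights over predictors that have short descriptions. The task is to show that one of them is nearly as good as the best $\alpha\in\mathcal K$.

We measure a perturbation of $\alpha$ frequency by frequency, relative to $\operatorname{Re}(1-\alpha(z))$. In this geometry, three facts hold however long the gaps are.

1. The loss is smooth in a Euclidean norm, which depends on the data through a distribution $\nu$ on frequencies.
2. The vector $\alpha$ is an average of nearby vectors that take $O(\log^2T)$ bits each.
3. These nearby vectors have Gaussian width $O(\sqrt{\log T})$, as if there were only polynomially many of them.

A description first spends $O(\log^4T)$ bits on the neighborhood and on a sketch of $\nu$. It then lists a random sample of chaining increments within that neighborhood.

### 3.1. Notation and Definitions

Fix $T\ge2$. Let $\lambda=\ln(4T)$, and let $\Omega$ be the set of $2T$-th roots of unity. Unmarked norms are Euclidean, and the constants in this section are universal.

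For $\alpha\in\mathbb R^T$ put $\alpha(z)=\sum_k\alpha_kz^k$. Let $A_\alpha$ be the $T\times T$ matrix with entries $\alpha_{t-s}$ for $t>s$ and zero otherwise. With $\hat u(z)=(2T)^{-1/2}\sum_tu_tz^t$, orthogonality of characters gives
$$u^\top A_\alpha v=\sum_{z\in\Omega}\overline{\hat u(z)}\,\alpha(z)\,\hat v(z)\qquad(u,v\in\mathbb R^T).\tag{3}$$
In particular, $A_\alpha$ is a contraction for $\alpha\in\mathcal K$. Since $A_\alpha Y$ and $Y$ agree on $M$, it follows that
$$\sum_{t\in R}\tilde X_t(\alpha)^2\le\sum_{t\in R}X_t^2.\tag{4}$$

**Definition 1.** For $\|\alpha\|_1<1$, let $\psi_\alpha(z)=\operatorname{Re}(1-\alpha(z))>0$. For $\Delta\in\mathbb R^T$ and a probability distribution $\nu$ on $\Omega$, define
$$\|\Delta\|_\alpha=\max_{z\in\Omega}\frac{|\Delta(z)|}{\psi_\alpha(z)},\qquad\|\Delta\|_{\alpha,\nu}^2=\sum_{z\in\Omega}\nu(z)\frac{|\Delta(z)|^2}{\psi_\alpha(z)^2}.$$

Let $\mathcal N$ consist of the vectors $a$ with $\|a\|_1<1$ and at most $64C_0\lambda$ nonzero entries, all multiples of $1/(8T^3)$. Here $C_0\ge1$ is the constant of Lemma 3.3. Then $\ln|\mathcal N|=O(\lambda^2)$. For $a\in\mathcal N$, put
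$$\mathcal N_a=\{b\in\mathcal N:\|b-a\|_a\le1\}.$$

Let $n_0=\lceil100\lambda\ln|\mathcal N|\rceil$ and $j_0=\lceil\log_2\lambda\rceil$. Let $J\ge j_0$ be the least integer with $2^{2^J}\ge|\mathcal N|$, so that $2^J=O(\lambda^2)$.

For each $a\in\mathcal N$ and each list $\mathbf z\in\Omega^{n_0}$, with empirical distribution $\hat\nu$, fix nonempty sets $S_{j_0},\dots,S_J\subseteq\mathcal N_a$. Subject to $|S_j|\le2^{2^j}$ and $S_J=\mathcal N_a$, choose them to minimize
$$\max_{b\in\mathcal N_a}\ \sum_{j=j_0}^J2^{j/2}\min_{b'\in S_j}\|b-b'\|_{a,\hat\nu}.\tag{5}$$
Also put $S_{j_0-1}=\{a\}$.

**Definition 2.** A *description* $c$ consists of a header $(T,a,\mathbf z)$ and a finite list of items $(j,i,b,b')$. In an item, $j_0\le j\le J$, $i\ge0$ is an integer, $b\in S_j$ and $b'\in S_{j-1}$. The description represents the coefficient vector
$$\beta^c=a+\sum_{\text{items}}2^{-i}(b-b'),$$
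extended by zeros beyond lag $T$. This vector need not lie in $\mathcal K$.

We encode $T$ by a self-delimiting code of length $O(\lambda)$, and then $(a,\mathbf z)$ by a fixed-length code. The header takes $O(\lambda^4)$ bits. An item is encoded by a bit 1, then $j$ and $i$ in unary, then $2^j$ bits for each of $b$ and $b'$. A bit 0 ends the list. The code is prefix-free, so the lengths satisfy $\sum_c2^{-|c|}\le1$.

### 3.2. Algorithm and Analysis

The algorithm is the exponentially weighted average forecaster (Cesa-Bianchi & Lugosi, 2006), run over all descriptions. It needs to know neither $T$ nor $F$.

> **Algorithm 1**
>
> Set $W_c=2^{-|c|}$ for every description $c$. For $t=1,2,\dots$:
>
> 1. Let $f_{c,t}$ be $\tilde X_t(\beta^c)$, clipped to $[-1,1]$.
> 2. Predict $\tilde X_t=\sum_cW_cf_{c,t}\big/\sum_cW_c$.
> 3. If $X_t$ is revealed, multiply each $W_c$ by $\exp(-(X_t-f_{c,t})^2/8)$.

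**Theorem 3.1.** *For every $T\ge2$, every signal in $[-1,1]$ and every $R\subseteq[T]$, Algorithm 1 satisfies*
$$\mathcal R_T=O\big(\sqrt{F\log T}+\log^4T\big).$$

The proof rests on three lemmas, which are proved in Section 3.3.

**Lemma 3.2 (smoothness).** *Fix the data, with $F\ge1$, and let $\|\alpha\|_1<1$. There are a distribution $\nu$ on $\Omega$ and a linear functional $\Lambda$, with $|\Lambda(\Delta)|\le11F\|\Delta\|_{\alpha,\nu}$ for all $\Delta$, such that*
$$\mathcal L(\alpha+\Delta)\le\mathcal L(\alpha)+\Lambda(\Delta)+36F\|\Delta\|^2_{\alpha,\nu}\qquad\text{whenever }\|\Delta\|_\alpha\le\tfrac12.$$

**Lemma 3.3 (sparse averages).** *Let $\|\alpha\|_1<1$ and $0<\epsilon<1$. Then $\alpha$ is a convex combination of vectors $b$, each having at most $C_0\lambda/\epsilon^2$ nonzero entries and satisfying $\|b\|_1=\|\alpha\|_1$ and $\|b-\alpha\|_\alpha\le\epsilon$.*

**Lemma 3.4 (width).** *For every $a$ and $\mathbf z$, the quantity (5) is $O(\sqrt\lambda)$.*

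*Proof of Theorem 3.1.* For $|x|\le1$, the function $y\mapsto e^{-(x-y)^2/8}$ is concave on $[-1,1]$. Each revealed round therefore multiplies the total weight by at most $e^{-(X_t-\tilde X_t)^2/8}$. Clipping never increases the loss, so every description $c$ satisfies
$$\sum_{t\in R}(X_t-\tilde X_t)^2\le\mathcal L(\beta^c)+6|c|.\tag{6}$$

Fix the data, with $F\ge1$, and fix $\alpha\in\mathcal K$. By (2), multiplying $\alpha$ by $1-T^{-2}$ changes its loss by at most 4. We may thus assume $\|\alpha\|_1\le1-T^{-2}$, so that $\psi_\alpha\ge T^{-2}$. Take $\nu$ and $\Lambda$ from Lemma 3.2. We now construct a good description.

*Choosing $a$.* Apply Lemma 3.3 with $\epsilon=1/8$. Round each entry of each resulting vector, randomly and without bias, to an adjacent multiple of $1/(8T^3)$. This preserves zeros and moves the vector by at most $T^{-2}/8$ in $\ell_1$. We obtain a convex combination
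$$\alpha=\sum_bp_bb,\qquad b\in\mathcal N,\qquad\|b-\alpha\|_\alpha\le\tfrac14.$$
Let $a$ be any of these vectors $b$. Then $\frac34\psi_\alpha\le\psi_a\le\frac54\psi_\alpha$, and all of the vectors lie in $\mathcal N_a$.

*Choosing $\mathbf z$.* Draw $n_0$ independent samples from $\nu$. For $b,b'\in\mathcal N_a$, the function $|b(z)-b'(z)|^2/\psi_a(z)^2$ takes values in $[0,4]$. If its mean is at least $1/\lambda$, the Chernoff bound shows that its empirical mean is below half its mean with probability at most $e^{-n_0/(32\lambda)}<|\mathcal N|^{-2}$. Hence some list $\mathbf z$ satisfies
$$\|b-b'\|_{a,\nu}\le2\|b-b'\|_{a,\hat\nu}+\lambda^{-1/2}\qquad\text{for all }b,b'\in\mathcal N_a.\tag{7}$$
This fixes the header, and with it the sets $S_j$.

*Chaining.* Let $\pi_j(b)$ be a point of $S_j$ nearest to $b$ in $\|\cdot\|_{a,\hat\nu}$, with $\pi_J(b)=b$. For $j_0\le j\le J$ define
$$D_{b,j}=\pi_j(b)-\pi_{j-1}(b),\qquad r_{b,j}=\|D_{b,j}\|_{a,\nu}+\lambda^{-1/2}.$$
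Then $b=a+\sum_jD_{b,j}$ and $\|D_{b,j}\|_a\le2$, so $\lambda^{-1/2}\le r_{b,j}\le3$. Moreover,
$$\sum_j2^{j/2}r_{b,j}=O(\sqrt\lambda).\tag{8}$$
Indeed, the term $j=j_0$ is at most $3\cdot2^{j_0/2}$. For the other terms use (7), the triangle inequality, Lemma 3.4, and $2^{J/2}\lambda^{-1/2}=O(\sqrt\lambda)$.

*Sampling the items.* Let $\tau=\min\{F^{-1/2},c_0\lambda^{-5/2}\}$ for a small constant $c_0$. Let $w_{b,j}$ be the largest integer power of two not exceeding $\tau2^{j/2}/r_{b,j}$. Then $\sum_jw_{b,j}=O(\tau\lambda^{3/2})$, and we choose $c_0$ so that
$$\sum_jw_{b,j}\le\omega:=\frac1{768\lambda}\qquad\text{for every }b.\tag{9}$$
Since also $w_{b,j}\ge\tau/6$, we have $w_{b,j}=2^{-i}$ with $0\le i=O(\lambda)$. The item representing $w_{b,j}D_{b,j}$ therefore costs $O(2^j)$ bits.

Include this item $N_{b,j}$ times, where the $N_{b,j}$ are independent Poisson variables with means $p_b/w_{b,j}$. Call the resulting description $c$, and put
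$$\Delta=\beta^c-\alpha=\sum_{b,j}(N_{b,j}-\mathbb EN_{b,j})\,w_{b,j}D_{b,j}.$$
Then $\mathbb E\Delta=0$, and (8) gives
$$\mathbb E\|\Delta\|^2_{\alpha,\nu}\le2\sum_{b,j}p_bw_{b,j}r_{b,j}^2=O(\tau\sqrt\lambda),\qquad\mathbb E|c|=O\Big(\lambda^4+\sum_{b,j}\frac{p_b2^j}{w_{b,j}}\Big)=O\Big(\lambda^4+\frac{\sqrt\lambda}\tau\Big).\tag{10}$$

*Staying in the neighborhood.* Fix $z\in\Omega$, and let $Z$ be the real or imaginary part of $\pm\Delta(z)/\psi_a(z)$. Then $Z=\sum x_{b,j}(N_{b,j}-\mathbb EN_{b,j})$ with $|x_{b,j}|\le2w_{b,j}$. Take $\theta=1/(32\omega)$. The Poisson moment generating function, the inequality $e^x-1-x\le x^2$ for $|x|\le1$, and (9) give $\mathbb Ee^{\theta Z}\le e^{4\omega\theta^2}$. Hence
$$\mathbb P(Z>1/4)\le e^{-1/(256\omega)}=(4T)^{-3}.$$
There are $8T$ choices of $Z$, and $\frac54\cdot\frac{\sqrt2}4<\frac12$. So the event $E=\{\|\Delta\|_\alpha\le1/2\}$ fails with probability at most $T^{-2}$.

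*Conclusion.* Since $\Lambda(\Delta)$ has mean zero, Cauchy–Schwarz gives
$$\mathbb E[\Lambda(\Delta)\mathbf 1_E]=-\mathbb E[\Lambda(\Delta)\mathbf 1_{E^c}]\le\frac{11F}T\big(\mathbb E\|\Delta\|_{\alpha,\nu}^2\big)^{1/2}=O(1).$$
Lemma 3.2 and (10) now yield
$$\mathbb E\big[\mathcal L(\beta^c)-\mathcal L(\alpha)+6|c|\ \big|\ E\big]=O\Big(F\tau\sqrt\lambda+\frac{\sqrt\lambda}\tau+\lambda^4\Big)=O\big(\sqrt{F\lambda}+\lambda^4\big).$$
Some description attains this bound, and (6) completes the proof. □

### 3.3. Proofs of the Lemmas

*Proof of Lemma 3.2.* Put $L=I-A_\alpha$, and define
$$\mathcal E(v)=v^\top Lv=\sum_z\psi_\alpha(z)|\hat v(z)|^2,\qquad\mathcal D(v)=\sum_z\frac{|\Delta(z)|^2}{\psi_\alpha(z)}|\hat v(z)|^2.$$
By (3) and Cauchy–Schwarz,
$$|u^\top A_\Delta v|^2\le\min\{\mathcal E(u)\mathcal D(v),\ \mathcal D(u)\mathcal E(v)\}.\tag{11}$$

Let $Y$ and $Y'$ be the completed series of $\alpha$ and $\alpha+\Delta$. The residuals $e=LY$ and $e'=(L-A_\Delta)Y'$ vanish on $M$, and their squared norms are the two losses. By (2), $|e_t|\le2$. Hence $\|e\|^2\le4F$ and $\mathcal E(Y)=Y^\top e\le2F$.

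Assume $\|\Delta\|_\alpha\le1/2$. The vector $v=Y'-Y$ vanishes on $R$, while
$$h:=e'-e=(L-A_\Delta)v-A_\Delta Y$$
vanishes on $M$. Thus $v^\top h=0$, and
$$\tfrac12\mathcal E(v)\le v^\top(L-A_\Delta)v=v^\top A_\Delta Y\le\sqrt{\mathcal E(v)\mathcal D(Y)}.$$
It follows that $\mathcal E(v)\le4\mathcal D(Y)$ and $\mathcal D(v)\le\frac14\mathcal E(v)\le\mathcal D(Y)$.

Given $x$ supported on $R$, complete it backwards in time. That is, let $u_x$ agree with $x$ on $R$ and with $A_\alpha^\top u_x$ on $M$. As in (4), the restriction of $A_\alpha^\top u_x$ to $R$ has norm at most $\|x\|$. Since $L^\top u_x$ vanishes on $M$, we get
$$\mathcal E(u_x)=x^\top L^\top u_x\le2\|x\|^2,\qquad u_x^\top Lv=0.$$
Consequently,
$$x^\top h=u_x^\top h=-u_x^\top A_\Delta Y-u_x^\top A_\Delta v.\tag{12}$$

Taking $x=h$ and using (11) gives $\|h\|^2\le2\sqrt2\,\|h\|\sqrt{\mathcal D(Y)}$, that is,
$$\|h\|^2\le8\mathcal D(Y).\tag{13}$$
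Next take $x=e$. Write $u=u_e$, so that $\mathcal E(u)\le8F$, and put $\Lambda(\Delta)=-2u^\top A_\Delta Y$. By (11) and (12),
$$2e^\top h\le\Lambda(\Delta)+4\sqrt{\mathcal D(u)\mathcal D(Y)}.$$
Therefore
$$\mathcal L(\alpha+\Delta)-\mathcal L(\alpha)=2e^\top h+\|h\|^2\le\Lambda(\Delta)+10\mathcal D(Y)+2\mathcal D(u).$$

The function $\psi_\alpha\cdot(10|\hat Y|^2+2|\hat u|^2)$ does not depend on $\Delta$, and its sum over $\Omega$ is at most $36F$. Choose a distribution $\nu$ such that $36F\nu$ dominates it. Then $10\mathcal D(Y)+2\mathcal D(u)\le36F\|\Delta\|^2_{\alpha,\nu}$ for every $\Delta$. This proves the main inequality. It also gives $|\Lambda(\Delta)|\le2\sqrt{8F\,\mathcal D(Y)}\le11F\|\Delta\|_{\alpha,\nu}$. □

The other two lemmas use the following form of the symmetry argument of Basu et al. (2026b).

**Lemma 3.5.** *Let $\Gamma$ be a finite group of vectors in $\mathbb C^m$ with entries of modulus one, under coordinatewise multiplication. For weights $q_k\ge0$, consider the closed convex cone*
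$$\mathcal C(q)=\Big\{w\in\mathbb C^m:\operatorname{Re}\sum_kq_kw_k(1-\gamma_k)\ge0\ \text{ for all }\gamma\in\Gamma\Big\}.$$

*(i) This cone has probability at least $1/|\Gamma|$ under every distribution that is invariant under coordinatewise rotations.*

*(ii) For $w\in\mathcal C(q)$ and $\gamma\in\Gamma$,*
$$\operatorname{Re}\sum_kq_kw_k(1-\gamma_k)\le2\sum_kq_k|w_k|(1-\operatorname{Re}\gamma_k).$$

*Proof.* Given $w$, let $\gamma^*\in\Gamma$ maximize $\operatorname{Re}\sum_kq_kw_k\gamma_k$. Then $w\gamma^*\in\mathcal C(q)$. So $|\Gamma|$ rotated copies of the cone cover $\mathbb C^m$, which proves (i). For (ii), add to the left side the corresponding nonnegative expression for $\bar\gamma=\gamma^{-1}$. The sum is $2\sum_kq_k\operatorname{Re}(w_k)(1-\operatorname{Re}\gamma_k)$. □

We first apply this lemma with coordinates indexed by frequencies.

*Proof of Lemma 3.4.* Take $\Gamma=\{(\pm z^k)_{z\in\Omega}:0\le k<2T\}$, where the sign is common to all coordinates. Then $|\Gamma|\le e^\lambda$. For $b\in\mathcal K$, the vector $(b(z))_{z\in\Omega}$ lies in the convex hull of $\Gamma$. The inequalities defining the cone, and those in Lemma 3.5(ii), are affine in $\gamma$, so they also hold for this vector.

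Let $q_z=\sqrt{\hat\nu(z)}/\psi_a(z)$, and write $[w,f]=\operatorname{Re}\sum_zq_zw_zf(z)$. Let $g\in\mathbb C^\Omega$ have independent standard normal real and imaginary parts. The Gaussian process $G_b=[g,a-b]$ has distance $\|b-b'\|_{a,\hat\nu}$.

Choose $\xi$ and $\xi'$ of minimal norm such that $\xi-g$ and $\xi'+g$ lie in $\mathcal C(q)$. The distance from $g$ to the cone is 1-Lipschitz, and it vanishes with probability at least $e^{-\lambda}$. Gaussian concentration therefore gives
$$\mathbb E\|\xi\|=\mathbb E\|\xi'\|\le\sqrt{2\lambda}.$$

For every $b\in\mathcal N_a$,
$$G_b=[g,1-b]-[g,1-a]\le[\xi,1-b]+[\xi',1-a]=[\xi,a-b]+[\xi+\xi',1-a].$$
The first term on the right is at most $\|\xi\|\,\|a-b\|_{a,\hat\nu}\le\|\xi\|$. For the second, note that $\xi+\xi'=(\xi-g)+(\xi'+g)$ belongs to the cone. By Lemma 3.5(ii),
$$[\xi+\xi',1-a]\le2\sum_z\sqrt{\hat\nu(z)}\,|\xi_z+\xi'_z|\le2\|\xi+\xi'\|.$$
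Hence $\mathbb E\max_{b\in\mathcal N_a}G_b\le5\sqrt{2\lambda}$. Now apply (A), keep the levels $j_0,\dots,J$, and enlarge $S_J$ to $\mathcal N_a$. □

We next apply it with coordinates indexed by lags.

*Proof of Lemma 3.3.* Let $\mu_k=|\alpha_k|$ and $s_k=\operatorname{sign}\alpha_k$. Consider a set $S$ of $m\ge\lambda$ lags in the support of $\alpha$, and put
$$\delta=\sqrt{\lambda/m},\qquad\Gamma=\{(s_k^{\,l}z^k)_{k\in S}:l\in\{0,1\},\ z\in\Omega\}.$$
We claim that some $x\in[-1,1]^S$ has at least $m/4$ entries equal to $-1$ and satisfies
$$\Big|\sum_{k\in S}x_k\mu_k(1-\gamma_k)\Big|\le O(\delta)\sum_{k\in S}\mu_k(1-\operatorname{Re}\gamma_k)\qquad\text{for all }\gamma\in\Gamma.\tag{14}$$

Let $\mathbb D$ be the closed unit disk. For $\sigma\in[\delta,1]^S$, let $K_\sigma=\mathcal C(\sigma\mu)\cap\mathbb D^S$, where the product $\sigma\mu$ is coordinatewise. By Lemma 3.5(i), $\operatorname{vol}K_\sigma\ge e^{-\lambda}\pi^m$.

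The barycenter $b=b(\sigma)$ of $K_\sigma$ is continuous in $\sigma$, by dominated convergence. Jensen's inequality and Hoeffding's lemma, applied with the real inner product and uniform distributions, give
$$e^{\|b\|^2}\le\mathbb E_{w\in K_\sigma}e^{\langle b,w\rangle}\le e^\lambda\,\mathbb E_{w\in\mathbb D^S}e^{\langle b,w\rangle}\le e^{\lambda+\|b\|^2/2}.$$
Thus $\|b\|^2\le2\lambda$. By Brouwer's fixed point theorem, we can choose $\sigma$ so that $\sigma_k=\delta/\max\{\delta,|b_k(\sigma)|\}$ for every $k$. For this choice,
$$\sigma_k|b_k|\le\delta,\qquad\prod_k\sigma_k\ge e^{-\|b\|^2/\delta^2}\ge e^{-2m}.$$

By (B), the symmetric body $W=(K_\sigma-b)\cap(b-K_\sigma)\subseteq\mathbb D^S$ has volume at least $e^{-\lambda}(\pi/4)^m$. For $u\in\mathbb R^S$, consider the slice $\{y\in\mathbb R^S:y+\mathrm i(y+u)\in W\}$. It is empty unless $u\in[-2,2]^S$. By symmetry and the Brunn–Minkowski inequality, the slice $V$ at $u=0$ has the largest volume. So $\operatorname{vol}V\ge4^{-m}\operatorname{vol}W$. The symmetric convex body $Q=\sigma V\subseteq[-1,1]^S$ therefore has volume at least $(\pi/(16e^3))^m$.

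Let $y\in V$ and $\zeta=\sum_k\sigma_ky_k\mu_k(1-\gamma_k)$. The points $b\pm(1+\mathrm i)y$ and $b$ all lie in $\mathcal C(\sigma\mu)$. Hence, by Lemma 3.5(ii),
$$|\operatorname{Re}\zeta-\operatorname{Im}\zeta|\le\operatorname{Re}\sum_k\sigma_k\mu_kb_k(1-\gamma_k)\le2\delta\sum_k\mu_k(1-\operatorname{Re}\gamma_k).$$
Replacing $\gamma$ by $\bar\gamma$ gives the same final bound for $|\operatorname{Re}\zeta+\operatorname{Im}\zeta|$, and so for $|\zeta|$. Thus every point of $Q$ satisfies (14). Applying (C) to $Q$, and changing the sign of $x$ if necessary, proves the claim.

Now suppose $\alpha$ has $n\ge8\lambda$ nonzero entries. Split its support into four sets, each of size at least $n/8$. The claim gives vectors $x^1,\dots,x^4$ on these sets. Number them so that $|\langle\mu,x^i\rangle|$ is nondecreasing. We can then choose $\theta_3,\theta_4\in[-1,1]$ such that
$$x=x^1-x^2+\theta_3x^3+\theta_4x^4\qquad\text{satisfies}\qquad\langle\mu,x\rangle=0.$$

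The two vectors $\alpha^\pm_k=\alpha_k(1\pm x_k)$ have average $\alpha$ and the same $\ell_1$ norm as $\alpha$. Each has at most $31n/32$ nonzero entries. Furthermore,
$$(\alpha^\pm-\alpha)(z)=\mp\sum_kx_k\mu_k(1-s_kz^k),\qquad\sum_k\mu_k\big(1-\operatorname{Re}(s_kz^k)\big)\le\psi_\alpha(z).$$
Summing (14) over the four sets gives $\|\alpha^\pm-\alpha\|_\alpha=O(\sqrt{\lambda/n})$.

Repeat this splitting on each vector until at most $C_0\lambda/\epsilon^2$ nonzero entries remain. Along any branch the support sizes decrease geometrically. The successive errors $\epsilon_i$ therefore sum to $O(\epsilon/\sqrt{C_0})$, which is at most $\epsilon/2$ for large $C_0$. Step $i$ multiplies $\psi$ by at most $1+\epsilon_i$. So each final vector $b$ satisfies $\|b-\alpha\|_\alpha\le\prod_i(1+\epsilon_i)-1\le\epsilon$. □

### 3.4. Some Extensions

The lemmas also show that a few lags suffice, and that they can be chosen before knowing which data will be missing.

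**Corollary 3.6.** *For every $\alpha\in\mathcal K$ and $0<\epsilon<1$, there is $\beta\in\mathcal K$ with $O(\epsilon^{-2}\log T)$ nonzero entries such that*
$$\sum_{t\in R}\big(\tilde X_t(\alpha)-\tilde X_t(\beta)\big)^2\le\epsilon^2|R|$$
*for every signal and every $R\subseteq[T]$.*

*Proof.* If $\|\alpha\|_1<1$, take any vector from Lemma 3.3 with accuracy $\epsilon/4$. By (13), the sum is at most $8(\epsilon/4)^2\mathcal E(Y)\le\epsilon^2F$. The case $\|\alpha\|_1=1$ follows by compactness and (2). □

**Corollary 3.7.** *For a fixed loss that is convex and $G$-Lipschitz in the prediction, and for known $F$ and $T$, regret $O(G\sqrt F\log^2T)$ against $\mathcal K$ is attainable.*

*Proof.* Regard the revealed points as $F$ rounds, with their times as side information. For $[-1,1]$-valued strategies, Han et al. (2013, Section 2) bound the minimax regret by
$$2G\Big(4\delta F+12\sqrt F\int_\delta^1\sqrt{\ln N(\epsilon)}\,d\epsilon\Big)$$
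for every $0<\delta\le1$. Here $N(\epsilon)$ bounds the sequential covering number in root mean square over histories.

Round the vectors of Corollary 3.6 toward zero, to multiples of $T^{-3}$. By (2), this changes each forecast by at most $1/T$. Hence $\ln N(\epsilon)=O(\epsilon^{-2}\log^2T)$ for $\epsilon\ge2/T$. For $F\ge4$ take $\delta=F^{-1/2}$; for smaller $F$ the claim is trivial. □

## 4. Illustrative Examples

We give three adversarial settings, one for each limit stated in Section 1.1. They also apply to the expected regret of randomized learners.

**Setting 1 (pure noise).** The rate below is familiar from regression on $\ell_1$ balls. We include a proof because here the features are earlier labels.

**Proposition 4.1.** *For all sufficiently large $F$ and all $T\ge F$, every learner has regret $\Omega(\sqrt{F\log F})$ on some sequence with at most $F$ revealed points.*

*Proof.* Let $n=\lfloor F/4\rfloor$. Reveal independent random signs at times $1,\dots,4n$, and nothing afterwards. The learner's expected loss is at least $4n$. Call the two halves of the revealed sequence $x$ and $y$.

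A vector $\alpha$ supported on the lags in $[2n,3n)$ predicts zero on the first half and $\Phi\alpha$ on the second. The matrix $\Phi$ depends only on $x$, and each of its $n$ columns has between $n$ and $2n$ nonzero entries. It is a submatrix of convolution by $x$. Hence (3), with horizon $4n$, and Hoeffding's inequality give $\mathbb E\|\Phi\|_{\rm op}^2=O(n\log n)$.

Put $s=\lceil n^{3/4}\rceil$. Let $f(y)$ be the maximum of $y^\top\Phi\alpha$ over such vectors with $s$ nonzero entries, each equal to $\pm1/s$. The expected regret is at least $2\mathbb Ef-\mathbb E\|\Phi\|^2_{\rm op}/s$.

Condition on $x$, and let $\theta=c\sqrt{n\log n}$ for a small constant $c$. By the standard lower bound on binomial tails, each $|(\Phi^\top y)_k|$ exceeds $\theta$ with probability at least $2n^{-1/5}$. So with probability at least $n^{-1/5}$, at least $n^{4/5}\ge s$ of them do, and then $f\ge\theta$.

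The function $f$ is convex and $(\|\Phi\|_{\rm op}/\sqrt s)$-Lipschitz. The convex Poincaré inequality bounds its conditional variance by $4\|\Phi\|_{\rm op}^2/s$. Chebyshev's inequality now gives
$$\mathbb E[f\mid x]\ge\theta-2n^{1/10}\|\Phi\|_{\rm op}/\sqrt s.$$
Taking expectations, the regret is at least $2\theta-o(\sqrt n)$. □

**Setting 2 (a long gap).** Just beyond radius one, a gap amplifies tiny coefficients enough to encode an arbitrary sequence.

**Proposition 4.2.** *Let $0<\delta\le1$ and $F\ge2$. Against the $\ell_1$ ball of radius $1+\delta$, every learner has regret at least $\frac34F-2$ on some sequence with $F$ revealed points and $T=O(\delta^{-1}F\log(F/\delta))$.*

*Proof.* Put $\rho=1+\delta/2$. Let $m$ be the least integer with $\rho^m\ge6F^2/\delta$, and let $T=(m+1)F$. Reveal $X_1=1$, and reveal independent random signs $y_k$ at times $1+mF+k$ for $1\le k<F$. Hide everything else. The learner's expected loss is at least $F-1$.

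Let $\eta=1/((m+1)\rho^m)$. Take $\alpha_F=\rho$ and $\alpha_k=\eta y_k$ for $k<F$, so that $\|\alpha\|_1\le1+\delta$. Expand the forecast of $y_k$ as a sum over backward paths that stop at their first revealed point. Call a step *short* if its length is below $F$. There are three kinds of contribution.

* There are $m+1$ paths to time 1 with exactly one short step. Together they contribute $(m+1)\rho^m\eta y_k=y_k$.
* All other paths to time 1 have at least two short steps. In absolute value they contribute at most $\rho^m\sum_{i\ge2}((m+1)F\eta)^i\le2F^2\rho^{-m}$.
* Paths ending at an earlier sign consist of one short step, and contribute at most $F\eta$.

Each sign is thus predicted to within $3F^2\rho^{-m}\le1/2$. The comparator's loss is at most $1+(F-1)/4$. □

**Setting 3 (a hidden parity).** Consider examples $(x,y)$, where $x$ is uniform in $\{0,1\}^n$. The label $y\in\{\pm1\}$ is the parity of $k$ unknown coordinates, flipped with probability $1/4$. The *sparse parity assumption* states that for every $C$ there is $k$ such that these examples cannot be distinguished from randomly labeled ones in time $O(n^C)$. See (Valiant, 2015) for algorithms. We follow the familiar route of exhibiting a comparator that correlates with the parity, as in (Kalai et al., 2008).

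**Proposition 4.3.** *Under the sparse parity assumption, no polynomial-time algorithm has regret $O(T^{1-c})$ against $\mathcal K$, for any $c>0$.*

*Proof.* Fix $k$, and put $w=1/(2k+2)$ and $\delta=\frac12(w/2)^{k+1}$. Encode an example by a time interval $[P_0,P_{k+1}]$, where $P_j-P_{j-1}=4n(k+1+j)$. Reveal $\delta$ at $P_0$ and $y$ at $P_{k+1}$. Hide $P_j+i$ whenever $j\in[k]$ and $x_i=1$. Reveal zero at all other times in the interval.

Suppose the parity involves $i_1,\dots,i_k$, and set $i_0=i_{k+1}=0$. For $j\in[k+1]$, place a coefficient $\pm w$ at lag $(P_j+i_j)-(P_{j-1}+i_{j-1})$. Among these lags, only the $j$-th can lead from $[P_j,P_j+n]$ into any of the intervals $[P_l,P_l+n]$, and then $l=j-1$.

On an isolated example, the forecast of $y$ is therefore $\pm\delta w^{k+1}\prod_{j=1}^kx_{i_j}$. For a suitable fixed choice of signs, its expected product with $y$ is $2\delta^2$. No forecast in the interval depends on $y$, so by (4) the squared forecasts at revealed times sum to at most $\delta^2$. The expected loss on the interval is thus at most
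$$(1+\delta^2)+\delta^2-4\delta^2=1-2\delta^2.$$

Concatenate $m=\lceil n^{2/c}\rceil$ examples, separated by $n^2$ missing points. The comparator has $\ell_1$ norm $1/2$ and order $O(kn)$, so earlier examples change its forecasts by only $2^{-\Omega(n/k)}$. Since $T=O_k(mn^2)$, the assumed regret is $o(m)$.

Clip the learner's predictions to $[-1,1]$. For large $n$, its expected average loss on the labels is then at most $1-\delta^2$. On random labels it is at least 1. Hence $O_k(1)$ repetitions distinguish the two cases. The running time is polynomial, with an exponent independent of $k$, which contradicts the assumption. □

## 5. Discussion and Conclusion

We asked whether one can compete with AR predictors of all orders when each of them imputes the missing data recursively. On the $\ell_1$ unit ball one can. Whenever $F\ge T^{\Omega(1)}$, adversarial gaps change the minimax regret by at most a constant factor, compared with $F$ consecutive observations. No larger radius has this property.

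The result has two limitations beyond its running time. When $F=T^{o(1)}$ our upper and lower bounds do not match, and we have not optimized the additive term $\log^4T$. For general convex losses we obtain the $\sqrt F$ rate only up to a factor of $\log^2T$. We do not know whether missing data cost more than a constant factor in either case.
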